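\documentclass[onefignum,onetabnum]{siamart250211}

\usepackage{amsfonts, amssymb}
\newsiamremark{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Clx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Hilb}{\mathrm{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Matrix}[1]{\mathsf{#1}}
\newcommand{\trans}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\nRB}{n_{\mathrm{RB}}}
\newcommand{\Deg}{\mathcal{N}}
\newcommand{\Harm}{\mathcal{X}}
\newcommand{\Circ}{\mathcal{C}}
\newcommand{\Dotp}[2]{\langle #1, #2 \rangle}

\headers{Rank growth of function-valued tensors}{}
\title{Rank growth of function-valued tensors for parametric diffusion with inclusions: a separation from reduced bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines tensor ranks of the parameter-to-solution map for the diffusion equation with unit source in a square or a cube, where the parameters are the conductivities of $d \geq 2$ disjoint balls.
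Let $\eps$ be the root-mean-square accuracy and $L = \log(1/\eps) \to \infty$.
For every configuration of the balls, all Tucker ranks are of exact order $L$.
For almost every configuration, the rank that separates any $p \leq d/2$ parameters from the other variables is of exact order $L^p$.
Every tree tensor network with dense cores then has at least order $L^d$ entries, as many as uncompressed polynomial interpolation, whereas a reduced basis of dimension $O(L)$ in the square and $O(L^2)$ in the cube suffices.
The constants in these statements depend on the configuration.
For a periodic array of discs next to one fixed disc, we prove a bound with constants independent of $d$: at accuracy $e^{-Cd}$, a reduced basis of dimension $O(d^2)$ suffices, but every tree tensor network has at least $e^{c\sqrt{d}}$ entries.
The proofs continue a low-rank approximation analytically to a resonance at negative conductivity.
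\end{abstract}

\section{Introduction}
A \emph{reduced-order model} (ROM) replaces the parameter-to-solution map of a PDE with an object that is cheap to store and evaluate.
\emph{Reduced-basis} (RB) methods compress the map in the physical variable and recover the dependence on the parameters from a small Galerkin system.
Low-rank tensor methods also separate the parameters from one another, and so produce an explicit formula.

Budzinskiy, Kazeev, and Olshanskii \cite{bko} recently developed a non-intrusive method of the second kind.
They treat the solutions on a parameter grid as a function-valued tensor, approximate it by a Tucker-cross decomposition, and view the result as an extension of the RB method to product parameter domains.
Their error bound is relative to a low-rank approximant, and their cost is governed by its ranks.
This leaves the question of how large the ranks have to be.
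If a problem has a small reduced basis, does it have a tensor approximation of comparable size, in the Tucker format or at least in a well-chosen tensor-train or hierarchical format?

We show that the answer is negative for a standard benchmark of tensor methods, the diffusion equation with $d$ spherical inclusions (the ``cookie problem'' \cite{kressnertobler, ballani}) in dimension $D \in \{2,3\}$.
Write $L = \log(1/\eps)$ for the accuracy $\eps$.
A reduced basis of dimension $O(L^{D-1})$ always suffices.
Yet, for almost every choice of centers and radii, each unfolding with respect to at most half of the parameters has a rank of the same order as for polynomial interpolation (\Cref{thm:generic}).
No choice of tree, univariate bases, or algorithm then reduces the exponent in the cost $L^d$ of the full tensor, and this remains true if only the spatial average of the solution is approximated.
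For the Tucker format, the conclusion holds for every configuration (\Cref{thm:tucker}).

These two results concern a fixed geometry and $\eps \to 0$.
A third one, for a family of periodic configurations and $\eps \leq e^{-Cd}$, has constants independent of $d$ and separates the sizes of the two kinds of models superpolynomially (\Cref{thm:periodic}).

The obstruction lies outside the physical parameter range.
At certain negative conductivities the equation has a resonance, and the solution has a pole.
The position of the pole depends on all parameters.
We show that a rank condition on its first two derivatives forces large ranks near the pole, and that large ranks there force large ranks on the physical domain.

\subsection{Outline}
\Cref{sec:rom} introduces the model problem, states the results, and draws the consequences for reduced-order modeling.
\Cref{sec:abstract} proves a rank lower bound for affine families of self-adjoint operators in a Hilbert space.
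\Cref{sec:inclusion} studies the resonances of a spherical inclusion and constructs the reduced basis.
\Cref{sec:proofs} combines the two for arbitrary, generic, and periodic configurations.

\subsection{Relation to prior work on ranks of parametric solutions}
The general upper bounds on ranks for parametric PDEs come from polynomial approximation \cite{kressnertobler, khoromskijschwab, cohendevore}.
For $p$ parameters of equal importance they give $O(L^p)$.
The ranks observed for the cookie problem are moderate \cite{kressnertobler, ballani}, and one may suspect that this bound is far from sharp.
For the unfolding that separates space from \emph{all} parameters, it can indeed be far from sharp: Bachmayr and Cohen \cite{bachmayrcohen} proved that Kolmogorov widths decay much faster than polynomial errors for certain piecewise constant coefficients.
Our RB estimate is of the same kind.
We find that the gain is absent from the balanced unfoldings.

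The closest negative result is due to Bachmayr, Cohen, and Dahmen \cite{bcd}.
They construct problems with infinitely many parameters for which low-rank approximation has no advantage over sparse polynomials, because the singular values of the space--parameter unfolding already decay slowly.
That obstruction affects reduced bases as well.
Limitations of tree formats are also known for whole smoothness classes \cite{schneideruschmajew}.
Positive results rest on a Kronecker-sum or nearest-neighbor structure of the operator \cite{ddgs, gelss}.
We are not aware of an earlier lower bound on ranks that separates all tree formats from reduced bases for a parametric PDE.

\subsection{Related work on singular values and resonances}
Recent convergence rates for pivoted cross approximation \cite{gilles, divan} are expressed through the decay of singular values.
Our results determine the order of this decay.

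Three ideas in the proofs are borrowed.
Bounding ranks by matrices of Taylor coefficients is the partial-derivative method of algebraic complexity \cite{nisanwigderson}.
Lower bounds of the form $\exp(-Cr^{1/p})$ for the $r$th singular value were obtained for composition operators in $p$ complex variables in \cite{bayart}, from eigenvalues and Weyl's inequality; our triangular determinant plays the same role.
The spectral description of composites goes back to Bergman \cite{bergman}; see \cite{kps} for the underlying variational problem of Poincar\'e.

\section{Low-rank approximation as reduced-order modeling}
\label{sec:rom}
Let $\Omega = (0,1)^D$ with $D \in \{2,3\}$.
A \emph{configuration} consists of $d \geq 2$ open balls $\Omega_j$, with centers $c_j$ and radii $\rho_j$, whose closures are disjoint and lie in $\Omega$.
Configurations form an open subset of $\Real^{(D+1)d}$.
Fix a compact interval $I \subset (-1, \infty)$ of positive length with $0 \in I$.
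For $y \in I^d$, consider
\begin{equation}
\label{eq:pde}
    -\mathrm{div}\Big( \Big(1 + \sum_{j=1}^d y_j \mathbf{1}_{\Omega_j} \Big) \nabla u(y) \Big) = 1 \ \text{ in } \Omega, \qquad u(y)|_{\partial \Omega} = 0.
\end{equation}
The solution lies in $\Hilb = \Hilb^1_0(\Omega)$, with the inner product $\Dotp{v}{w} = \int_\Omega \nabla v \cdot \nabla w$.
Put $u_0 = u(0)$, so that $\|u_0\| \leq 1$ by the Poincar\'e inequality.
Along with $u$, we study the scalar quantity of interest
\[
    \eta(y) = \int_\Omega u(y) \, dx = \Dotp{u(y)}{u_0}.
\]
All $L^2$ norms over parameter boxes refer to the normalized Lebesgue measure, and $L = \log(1/\eps)$ throughout.

\subsection{Ranks and tree tensor networks}
Let $S$ be a nonempty proper subset of $[d] = \{1, \ldots, d\}$.
We denote by $r_S(u, \eps)$ the least $r$ for which
\[
    \Big\| u - \sum_{i=1}^r \varphi_i(y_S) \, g_i(y_{S^c}) \Big\|_{L^2(I^d; \Hilb)} \leq \eps
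\]
holds with some square-integrable scalar functions $\varphi_i$ and $\Hilb$-valued functions $g_i$.
For $S = \{k\}$, this is the approximate version of the $k$th Tucker rank of \cite{bko}.
The rank $r_S(\eta, \eps)$ is defined in the same way with scalar $g_i$.
Pairing with $u_0$ gives
\begin{equation}
\label{eq:eta_vs_u}
    r_{S^c}(\eta, \eps) = r_S(\eta, \eps) \leq r_S(u, \eps).
\end{equation}

A \emph{tree tensor network} is based on a finite tree with $d$ leaves, one for each parameter, and at least one interior vertex.
Every edge $e$ carries an index with $r_e$ values.
The $k$th leaf carries functions of $y_k$ indexed by its edge.
Every interior vertex carries a \emph{core}, an array indexed by the incident edges, whose \emph{size} is the product of their $r_e$.
The network represents the function obtained by multiplying all components and summing over all indices.
In a network for $u$, one component is $\Hilb$-valued; a spatial basis attached by an extra edge can be absorbed into the adjacent core without increasing its size.
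A star gives the Tucker format, and trees of maximal degree three give the tensor-train and hierarchical formats.

Finally, $\nRB(\eps)$ denotes the least dimension of a subspace of $\Hilb$ in which the Galerkin solution of \cref{eq:pde} has error at most $\eps$ for every $y \in I^d$.

\subsection{Main results}
In the first two theorems, the positive constants $c, C, \eps_0$ depend on $I$ and on the configuration.

\begin{theorem}
\label{thm:tucker}
For every configuration, all $\eps \leq \eps_0$, and all $k \in [d]$,
\[
    \nRB(\eps) \leq C L^{D-1}, \qquad cL \leq r_{\{k\}}(\eta, \eps) \leq r_{\{k\}}(u, \eps) \leq CL.
\]
Every Tucker network that approximates $u$ or $\eta$ with $L^2$ error at most $\eps$ has a core of size at least $cL^d$.
\end{theorem}

\begin{theorem}
\label{thm:generic}
There is an open set of configurations, with a complement of Lebesgue measure zero, on which the following holds for all $\eps \leq \eps_0$.
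\begin{enumerate}
    \item For every $S \subset [d]$ with $1 \leq |S| \leq d/2$,
    \[
        c L^{|S|} \leq r_S(\eta, \eps) \leq r_S(u, \eps) \leq C L^{|S|}.
    \]
    \item Every tree tensor network that approximates $u$ or $\eta$ with $L^2$ error at most $\eps$ has a core of size at least $cL^d$.
\end{enumerate}
\end{theorem}

The tree may depend on $\eps$.
The order $L^d$ is attained by tensor-product Chebyshev interpolation.

For the third theorem, fix a ball $\Omega_1$ and a closed axis-parallel cube $Q \subset \Omega \setminus \overline{\Omega}_1$.
Divide $Q$ into $m^D$ equal cells of side $s$, and place a ball of radius $s/4$ at the center of each cell.
Together with $\Omega_1$, this gives a \emph{periodic configuration} with $d = m^D + 1$ inclusions.

\begin{theorem}
\label{thm:periodic}
For almost every $\Omega_1$, there are a cube $Q$ and positive constants $c, C_0, C, m_0$, depending only on $\Omega_1$ and $I$, such that the following holds for all $m \geq m_0$ and all $L \geq C_0 d$.
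The periodic configuration satisfies $\nRB(\eps) \leq C d L^{D-1}$ and
\[
    r_S(\eta, \eps) \geq L^{c m^{D-1}} \quad \text{whenever } d/3 \leq |S| \leq 2d/3.
\]
Every tree tensor network that approximates $u$ or $\eta$ with $L^2$ error at most $\eps$ has a core of size at least $L^{c m^{D-1}}$.
\end{theorem}

For $D = 2$ and $L = C_0 d$, this compares a reduced basis of dimension $O(d^2)$ with a core of size at least $e^{c\sqrt{d}}$.
The ellipticity constants and the volume fraction of the inclusions do not depend on $d$.

\subsection{Reduced-order modeling}
\paragraph{Tucker-cross approximation}
The ROM of \cite{bko} is a Tucker network whose core entries are PDE solutions.
By \Cref{thm:tucker}, it needs at least $cL^d$ solves to reach accuracy $\eps$ for \cref{eq:pde}, for any grid, interpolation basis, and pivoting rule.
By \Cref{thm:generic}, passing to tensor trains or hierarchical tensors generically leaves the order of the storage unchanged.
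Generically, a canonical decomposition needs at least $cL^{\lfloor d/2 \rfloor}$ terms, since its length bounds every $r_S$.

\paragraph{Tensors on a grid}
The lower bounds of \Cref{thm:tucker,thm:generic} also apply to the function-valued tensor of solutions on a Gauss--Legendre grid with at least $CL$ nodes per parameter, in the weighted $\ell_2(\Hilb)$ norm.
Polynomial interpolation maps such tensors isometrically into $L^2(I^d; \Hilb)$, preserves their ranks, and approximates $u$ within $\eps$.

\paragraph{Comparison with the reduced-basis method}
The Galerkin ROM consists of $\nRB$ functions and $O(d \, \nRB^2)$ scalars.
For a fixed configuration, the weak greedy algorithm finds a suitable basis with $O(L^{D-1})$ solves \cite{dpw}.
Neither exponent depends on $d$.
The RB coefficients are rational functions of $y$ given by a small linear system, and the growth of the exponent comes from writing them in separated form.

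\paragraph{Scope}
The results describe high accuracy and do not conflict with small ranks at moderate accuracy.
We do not identify the exceptional set in \Cref{thm:generic}, which might contain symmetric configurations.
The assumption $D \geq 2$ is needed.
For $D = 1$ and the coefficient $a$, one has $\eta = a_2 - a_1^2/a_0$ with $a_i = \int_0^1 x^i / a \, dx$.
Each $a_i$ is a sum of univariate functions of the parameters, so approximating $1/a_0$ by a polynomial in $a_0$ gives $r_S(\eta, \eps) = O(L)$ for all $S$.

\section{Rank lower bounds from a resonance}
\label{sec:abstract}
In this section, $\Hilb$ is any real Hilbert space, $\|u_0\| \leq 1$, and $B_1, \ldots, B_d$ are self-adjoint operators with $B_j \succeq 0$ and $\sum_j B_j \preceq \Id$.
We complexify $\Hilb$, extend $\Dotp{\cdot}{\cdot}$ bilinearly, and set
\begin{equation}
\label{eq:affine}
    A(y) = \Id + \sum_{j=1}^d y_j B_j, \qquad \eta(y) = \Dotp{A(y)^{-1} u_0}{u_0}.
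\end{equation}
Problem \cref{eq:pde} has this form with $\Dotp{B_j v}{w} = \int_{\Omega_j} \nabla v \cdot \nabla w$.
By the Cauchy--Schwarz inequality, $\|\sum_j y_j B_j\| \leq \max_j |y_j|$ for complex $y$.

A \emph{resonance} is an eigenvalue $\beta > 0$ of $B_1$ that is isolated in the spectrum and has finite multiplicity.
It is \emph{excited} if $P u_0 \neq 0$, where $P$ is its eigenprojector.
Fix a resonance and put $t_* = -1/\beta$.
We write $y = (t, w)$ with $w = (y_2, \ldots, y_d)$, and $\Disc_\delta$ for the closed disc of radius $\delta$ about $0 \in \Clx$.

Choose a circle $\Circ$ of radius at most $1/2$ about $t_*$ such that $\Id + tB_1$ is invertible on and inside $\Circ$, except at $t_*$.
The set of all $t$ for which $\Id + tB_1$ is invertible is open and contains $\Clx \setminus (-\infty, -1]$, so it is connected.
It therefore contains the closure of a bounded connected open set $U \supset \Circ \cup \Disc_{1/2}$.
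Put
\[
    M = 2 \max_{t \in \overline{U}} \|(\Id + tB_1)^{-1}\|, \qquad \delta_0 = 1/M \leq 1/2.
\]
By the Neumann series, $A(y)$ is invertible near $\overline{U} \times \Disc_{\delta_0}^{d-1}$, and $|\eta| \leq M$ on this set.
Finally, fix $0 < \delta \leq \delta_0/784$ so that one of the intervals $[0, \delta]$, $[-\delta, 0]$ lies in $I$, and call it $I_0$.
None of these choices depends on $d$ or on $B_2, \ldots, B_d$.

\subsection{Analytic continuation of low rank}
We need a standard propagation-of-smallness estimate, with an exponent independent of the number of variables.

\begin{lemma}
\label{lemma:small}
Let $F$ be holomorphic near $\Disc_{\delta_0}^n$ with values in a complex Hilbert space, and let $\|F\| \leq M'$ on $\Disc_{\delta_0}^n$. Then
\[
    \max_{\Disc_\delta^n} \|F\| \leq 3^n \big( M' \|F\|_{L^2(I_0^n)} \big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Expand $F = \sum_\nu F_\nu p_\nu$ in the orthonormal Legendre polynomials of $I_0^n$.
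The affine map of $I_0$ onto $[-1,1]$ takes $\Disc_\delta$ into $\Disc_3$.
There, by Laplace's integral, the normalized Legendre polynomial of degree $k$ is bounded by $\sqrt{2k+1}\,(3 + \sqrt{10})^k \leq 14^k$.
Hence $|p_\nu| \leq 14^{|\nu|}$ on $\Disc_\delta^n$.

The Taylor coefficient of $F$ at $w^\alpha$ has norm at most $M' \delta_0^{-|\alpha|}$.
The integral of $w^\alpha p_\nu$ vanishes unless $\alpha \geq \nu$ componentwise, and is at most $\delta^{|\alpha|}$ in modulus.
So $\|F_\nu\| \leq 2^n M' \, 784^{-|\nu|}$.
Taking the geometric mean with $\|F_\nu\| \leq \|F\|_{L^2(I_0^n)}$, we obtain
\[
    \sum_\nu \|F_\nu\| \, 14^{|\nu|} \leq \big( 2^n M' \|F\|_{L^2(I_0^n)} \big)^{1/2} \sum_\nu 2^{-|\nu|} \leq 3^n \big( M' \|F\|_{L^2(I_0^n)} \big)^{1/2}.
\]
The series thus converges uniformly on $\Disc_\delta^n$, and its sum is $F$ by the identity theorem.
\end{proof}

A low-rank approximant need not be analytic.
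We can nevertheless continue its error, by projecting in one group of variables and continuing in the other.
For $1 \in S \neq [d]$, write $y = (t, \xi, z)$ with $\xi = y_{S \setminus \{1\}}$ and $z = y_{S^c}$.

\begin{proposition}
\label{prop:det}
There are $C_1 \geq 1$ and $\theta > 0$, depending only on $B_1$, $\beta$, and $I$, with the following property.
Let $\mu_1, \ldots, \mu_N$ be complex measures on $\Circ \times \Disc_\delta^{|S|-1}$ and $\lambda_1, \ldots, \lambda_N$ complex measures on $\Disc_\delta^{|S^c|}$, all of total variation at most one.
Let $\Matrix{W} = [\iint \eta \, d\mu_i \, d\lambda_j] \in \Clx^{N \times N}$.
If $r_S(\eta, \eps) \leq N/2$, then
\[
    |\det \Matrix{W}|^{1/N} \leq N C_1^d \eps^\theta.
\]
\end{proposition}
\begin{proof}
Let $r = r_S(\eta, \eps)$.
Restrict a rank-$r$ approximant to $I_0^d$, and let $\Pi$ be the orthogonal projector in $L^2(I_0^{|S|})$ onto the span of its factors $\varphi_i$.
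The function $F(z) = (\Id - \Pi) \eta(\cdot, \cdot, z)$ is holomorphic and bounded by $M$ on $\Disc_{\delta_0}^{|S^c|}$.
Its $L^2$ norm over $I_0^{|S^c|}$ is at most $\eps_1 = (|I|/\delta)^{d/2} \eps$.
By \Cref{lemma:small},
\[
    \|F(z)\| \leq \eps_2 := 3^d (M \eps_1)^{1/2}, \qquad z \in \Disc_\delta^{|S^c|}.
\]
Hence the functions $f_j(t, \xi) = \int \eta(t, \xi, z) \, d\lambda_j(z)$ satisfy $\|f_j - \Pi f_j\|_{L^2(I_0^{|S|})} \leq \eps_2$.

The vector function $(\Pi f_j)_{j=1}^N$ takes values in a subspace of $\Clx^N$ of dimension at most $r$.
Let $\Matrix{P}$ be the orthogonal projector onto this subspace, and let $\tilde{F} = (\Matrix{I} - \Matrix{P}) (f_j)_{j=1}^N$.
Then $\tilde{F}$ is holomorphic and bounded by $\sqrt{N} M$ on $U \times \Disc_{\delta_0}^{|S|-1}$, and its $L^2$ norm over $I_0^{|S|}$ is at most $\sqrt{N} \eps_2$.
A second application of \Cref{lemma:small} gives $\|\tilde{F}\| \leq \sqrt{N} \eps_3$ on $\Disc_\delta^{|S|}$, where $\eps_3 = 3^d (M \eps_2)^{1/2}$.

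Now fix $\xi \in \Disc_\delta^{|S|-1}$.
The function $\log \|\tilde{F}(\cdot, \xi)\|$ is subharmonic in $U$.
By the two-constants theorem \cite[\S~4.3]{ransford}, there is $\omega \in (0,1)$, depending only on $U$, $\Circ$, and $\delta$, such that
\[
    \|\tilde{F}(t, \xi)\| \leq \sqrt{N} \, \eps_3^{\omega} M^{1 - \omega}, \qquad t \in \Circ.
\]
Integration against $\mu_i$ shows that each row of $\Matrix{W}$ lies within this distance of the range of $\Matrix{P}$.
So the singular values of $\Matrix{W}$ satisfy $\sigma_{r+1} \leq N \eps_3^\omega M^{1-\omega}$ and $\sigma_1 \leq NM$.
Since $r \leq N/2$,
\[
    |\det \Matrix{W}| \leq \sigma_1^r \sigma_{r+1}^{N-r} \leq (\sigma_1 \sigma_{r+1})^{N/2},
\]
which is the claim with $\theta = \omega/8$.
\end{proof}

\subsection{Lower bound at a simple resonance}
Let $\beta$ be simple, with unit eigenvector $v$.
Let $R$ be the inverse of $\Id + t_* B_1$ on $v^\perp$, extended by $Rv = 0$.
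For $j, k \geq 2$, put
\begin{equation}
\label{eq:bh}
    b_k = \Dotp{B_k v}{v}, \qquad h_{jk} = \Dotp{R B_j v}{B_k v}.
\end{equation}
For disjoint $J, J' \subset \{2, \ldots, d\}$ with $|J| = p - 1$ and $|J'| = p \geq 1$, we define the \emph{interaction matrix}
\[
    \Matrix{M}(J, J') = \begin{bmatrix} (b_k)_{k \in J'} \\ (h_{jk})_{j \in J, \, k \in J'} \end{bmatrix} \in \Real^{p \times p}.
\]
We write $\|\cdot\|_\infty$ for the maximum absolute row sum of a matrix.

\begin{theorem}
\label{thm:abstract}
Let $\beta$ be a simple excited resonance.
There is $C_2 \geq 1$, depending only on $B_1$, $\beta$, $u_0$, and $I$, with the following property.
Suppose that $\Matrix{M} = \Matrix{M}(J, J')$ is invertible, and put $\kappa = \max\{1, \|\Matrix{M}^{-1}\|_\infty\}$.
Let $S$ contain $J \cup \{1\}$ and be disjoint from $J'$.
Then, for every $\ell \in \N_0$,
\[
    r_S(\eta, \eps) > \frac{1}{2} \binom{\ell + p}{p} \quad \text{whenever} \quad L \geq C_2 \big( d + \ell \log(2 p \kappa) \big).
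\]
\end{theorem}
\begin{proof}
$\mathbf{1.}$ \emph{The pole.}
Let $V(w) = \sum_{j \geq 2} w_j B_j$ and $B(w) = (\Id + V(w))^{-1} B_1$, so that $A(t,w) = (\Id + V(w))(\Id + t B(w))$.
For $w \in \Disc_{\delta_0}^{d-1}$, the image of $\Circ$ under $t \mapsto -1/t$ avoids the spectrum of $B(w)$.
The corresponding Riesz projector is holomorphic in $w$ and has rank one, as it does at $w = 0$ \cite[\S~VII.1]{kato}.
Hence $A(\cdot, w)^{-1}$ has exactly one pole $\psi(w)$ inside $\Circ$, and the pole is simple.
The function $\psi$ and the residue $g(w)$ of $\eta(\cdot, w)$ at $\psi(w)$ are holomorphic, and
\[
    g(0) = \Dotp{u_0}{v}^2 / \beta > 0.
\]

For small $w$, let $v(w)$ span the kernel of $A(\psi(w), w)$, with $\Dotp{v(w)}{v} = 1$.
Pairing the kernel equation with $v$ gives $\beta \psi(w) = -1 - \Dotp{V(w) v(w)}{v}$.
Differentiating the kernel equation at $w = 0$ and applying $R$ gives $\partial_j v(0) = -R B_j v$.
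Therefore
\begin{equation}
\label{eq:psi}
    \beta \psi(w) = -1 - \sum_k b_k w_k + \sum_{j,k} h_{jk} w_j w_k + O(|w|^3).
\end{equation}

$\mathbf{2.}$ \emph{Coordinates.}
Set the parameters outside $\{1\} \cup J \cup J'$ to zero, and now write $\xi = y_J$ and $z = y_{J'}$.
Substitute $z = \Matrix{Z} \zeta$, where $\zeta = (\zeta_0, (\zeta_j)_{j \in J})$ and
\[
    \Matrix{Z} = \Matrix{M}^{-1} \mathrm{diag}(-\beta, \beta/2, \ldots, \beta/2), \qquad \|\Matrix{Z}\|_\infty \leq \kappa.
\]
By \cref{eq:psi}, the function $\chi(\xi, \zeta) = \psi(\xi, \Matrix{Z}\zeta) - \psi(\xi, 0)$ has the form
\begin{equation}
\label{eq:chi}
\begin{gathered}
    \chi(\xi, \zeta) = \zeta_0 \, a_0(\xi) + \sum_{j \in J} \zeta_j \, a_j(\xi) + O(|\zeta|^2), \\
    a_0(\xi) = 1 + O(|\xi|^2), \qquad a_j(\xi) = \xi_j + O(|\xi|^2).
\end{gathered}
\end{equation}

$\mathbf{3.}$ \emph{A triangular matrix.}
There are $N = \binom{\ell + p}{p}$ multi-indices $\alpha = (\alpha_0, \alpha') \in \N_0 \times \N_0^{J}$ with $|\alpha| \leq \ell$.
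For such multi-indices $\alpha$ and $\gamma$, define
\[
    \mu_\alpha F = [\xi^{\alpha'}] \, \frac{1}{2\pi i} \oint_{\Circ} F(t, \xi) \big( t - \psi(\xi, 0) \big)^{|\alpha|} dt,
    \qquad
    \lambda_\gamma F = [\zeta^\gamma] \, F(\Matrix{Z} \zeta),
\]
where the brackets extract a Taylor coefficient at zero.
We have $|t - \psi| \leq 1$ on $\Circ$.
By Cauchy's formula on the tori $|\xi_j| = \delta$ and $|\zeta_j| = \delta/\kappa$, these functionals are measures on the sets in \Cref{prop:det}, with total variations at most $\delta^{-\ell}$ and $(\kappa/\delta)^\ell$.
By the residue theorem,
\[
    (\mu_\alpha \otimes \lambda_\gamma) \, \eta = [\xi^{\alpha'} \zeta^\gamma] \; g(\xi, \Matrix{Z}\zeta) \, \chi(\xi, \zeta)^{|\alpha|}.
\]
This entry vanishes if $|\gamma| < |\alpha|$, so the matrix is block triangular with respect to the total degree.
If $|\gamma| = |\alpha|$, then by \cref{eq:chi} the entry equals
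\[
    \frac{|\gamma|!}{\gamma!} \, [\xi^{\alpha'}] \; g(\xi, 0) \, a(\xi)^\gamma
    = \frac{|\gamma|!}{\gamma!} \, [\xi^{\alpha'}] \Big( g(0) \, \xi^{\gamma'} + O\big(|\xi|^{|\gamma'| + 1}\big) \Big).
\]
It vanishes when $|\alpha'| \leq |\gamma'|$ and $\alpha \neq \gamma$.
Ordered by $|\alpha'|$, each diagonal block is thus triangular, with diagonal entries at least $g(0)$.
The determinant of the whole matrix is at least $g(0)^N$.

$\mathbf{4.}$ \emph{Conclusion.}
Suppose that $r_S(\eta, \eps) \leq N/2$.
Normalize the measures and apply \Cref{prop:det}.
Since $N \leq (p+1)^\ell$, we obtain
\[
    g(0) \, (\delta^2/\kappa)^\ell \leq (p+1)^\ell \, C_1^d \, \eps^\theta.
\]
Taking logarithms gives $L < C_2 (d + \ell \log(2p\kappa))$ for a suitable $C_2$.
\end{proof}

\begin{remark}
Invertibility of $\Matrix{M}(J,J')$ means that the polar hypersurface $t = \psi(\xi, z)$, viewed as a relation between $(t, \xi)$ and $z$, has nonzero rotational curvature in the sense of Phong and Stein \cite{phongstein}.
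For a given discretized problem of the form \cref{eq:affine}, the matrix is computed from one eigenpair and $p - 1$ linear solves.
\end{remark}

\subsection{Lower bound at a multiple resonance}
For $p = 1$, positivity makes the assumption of simplicity unnecessary.

\begin{proposition}
\label{prop:multiple}
Let $\beta$ be an excited resonance, and let the quadratic form of $B_k$ be positive definite on its eigenspace for some $k \geq 2$.
If $1 \in S$ and $k \notin S$, then $r_S(\eta, \eps) \geq cL$ for some $c > 0$ and all small $\eps$.
\end{proposition}
\begin{proof}
Set all parameters except $t$ and $z = y_k$ to zero.
Let $b \in (0,1]$ be the minimum of $\Dotp{B_k v}{v}$ over real unit vectors $v$ of the eigenspace.
Apply Rellich's theorem \cite[\S~VII.3]{kato} to the self-adjoint family
\[
    (\Id + zB_k)^{-1/2} B_1 (\Id + zB_k)^{-1/2}.
\]
It gives analytic eigenvalues $\beta_i(z)$ with $\beta_i(0) = \beta$, and analytic orthonormal eigenvectors with values $v_i$ at $z = 0$.
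For small $z$, the possible poles of $\eta(\cdot, z)$ inside $\Circ$ are $\psi_i(z) = -1/\beta_i(z)$, and
\[
    \frac{1}{2\pi i} \oint_\Circ \eta(t, z) (t - t_*)^n \, dt = \sum_i g_i(z) \big( \psi_i(z) - t_* \big)^n.
\]
Here $g_i$ is analytic, $g_i(0) = \Dotp{u_0}{v_i}^2/\beta$, and $\psi_i'(0) = -\Dotp{B_k v_i}{v_i}/\beta$.
The right-hand side is $O(z^n)$.
All terms in its coefficient at $z^n$ have the same sign, so this coefficient has modulus at least $\|P u_0\|^2 b^n$.

The coefficients at $z^{n'}$ for $0 \leq n, n' \leq \ell$ therefore form a triangular matrix.
With $\ell = 2 r_S(\eta, \eps)$, \Cref{prop:det} gives
\[
    \|P u_0\|^2 (b \delta)^\ell \leq (\ell + 1) \, C_1^d \, \eps^\theta,
\]
and the claim follows.
\end{proof}

\section{Resonances of a spherical inclusion}
\label{sec:inclusion}
We return to \cref{eq:pde}.
Write the Dirichlet Green function of $\Omega$ as $G(x, x') = \Gamma(x - x') - G_0(x, x')$, where $\Gamma$ is the fundamental solution of $-\Delta$.
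The function $G_0$ is symmetric, harmonic in each variable, and real analytic on $\Omega \times \Omega$.
We put $\Matrix{K}(x, x') = \nabla_x \nabla_{x'}^\trans G_0(x, x')$ and recall that
\begin{equation}
\label{eq:hessian}
    \nabla^2 \Gamma(x) = \frac{D \, x x^\trans / |x|^2 - \Matrix{I}}{|\mathbb{S}^{D-1}| \, |x|^D}, \qquad x \neq 0.
\end{equation}

\subsection{Spectrum}
\label{subsec:spectrum}
Let $\Omega_1$ have center $c$ and radius $\rho < \rho_{\max} = \mathrm{dist}(c, \partial\Omega)$.
Define $E : \Hilb \to L^2(\Omega_1; \Real^D)$ by $Ev = \nabla v|_{\Omega_1}$.
Then
\begin{equation}
\label{eq:adjoint}
    B_1 = E^* E, \qquad (E^* F)(x) = \int_{\Omega_1} \nabla_{x'} G(x, x') \cdot F(x') \, dx'.
\end{equation}
The range of $E$ is the orthogonal sum of $\nabla \Hilb^1_0(\Omega_1)$ and the space $\Harm$ of square-integrable gradients of harmonic functions in $\Omega_1$.
The operator $EE^*$ is the identity on the first summand.
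Its restriction $T$ to $\Harm$ is positive and injective.

The space $\Harm$ is the orthogonal sum over $n \geq 1$ of the gradients of harmonic polynomials that are homogeneous of degree $n$ in $x - c$.
Let $\Deg$ act on the $n$th summand as multiplication by $n + (D-2)/2$.
For a fixed center, we identify the spaces $\Harm$ for different radii by unitary dilation.
Restriction of a field from radius $\rho'$ to radius $\rho < \rho'$ then becomes the operator $(\rho/\rho')^{\Deg}$.

\begin{lemma}
\label{lemma:spectrum}
Let $K = K(\rho)$ be the integral operator on $\Harm$ with kernel $\Matrix{K}$.
\begin{enumerate}
    \item $T = T_0 - K$, where $T_0 = \frac{1}{2} \Id - \frac{D-2}{4} \Deg^{-1}$.
    \item $K$ is positive and injective, $\|K\| \leq 1/2$, and
    \begin{equation}
    \label{eq:scaling}
        K(\rho) = (\rho/\rho')^{\Deg} K(\rho') \, (\rho/\rho')^{\Deg}, \qquad 0 < \rho < \rho' < \rho_{\max}.
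    \end{equation}
    \item $B_1$ has an excited resonance $\beta < 1/2$.
    Every eigenfunction of a resonance $\beta < 1/2$ is harmonic and nonconstant in the connected set $\Omega' = \Omega \setminus \overline{\Omega}_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
$\mathbf{1.}$ For $F \in \Harm$, let $\phi = E^* F$, and let $\phi_0$ be the potential in \cref{eq:adjoint} with $\Gamma$ in place of $G$.
Then $\nabla \phi = \nabla \phi_0 - KF$ in $\Omega_1$.
Let $F = \nabla q$ with $q$ harmonic and homogeneous of degree $n$.
The potential $\phi_0$ equals $\tau q$ inside the ball and $\tau (\rho/|x - c|)^{2n + D - 2} q$ outside.
Continuity of the normal component of $\nabla \phi_0 - F \mathbf{1}_{\Omega_1}$ reads $\tau n - n = -\tau(n + D - 2)$.
So $\tau = n/(2n + D - 2)$, that is, $\nabla \phi_0 = T_0 F$ in $\Omega_1$.

$\mathbf{2.}$ Extend $\phi$ by zero.
Since $\int \nabla \phi_0 \cdot \nabla \phi = \int_{\Omega_1} F \cdot \nabla \phi = \int |\nabla \phi|^2$, we have
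\[
    \Dotp{KF}{F} = \int_{\Real^D} \big( |\nabla \phi_0|^2 - |\nabla \phi|^2 \big) = \int_{\Real^D} |\nabla (\phi_0 - \phi)|^2 \geq 0.
\]
If this vanishes, then $\phi_0$ is constant outside $\Omega$, hence outside $\Omega_1$ by analyticity, and hence in $\Omega_1$.
Then $T_0 F = 0$ and $F = 0$.
Next, $K \preceq T_0 \preceq \frac{1}{2}\Id$.
Finally, $K(\rho)$ is $K(\rho')$ composed with the restriction operator on the left and its adjoint on the right, which is \cref{eq:scaling}.

$\mathbf{3.}$ By \cref{eq:scaling}, $K$ is compact.
Hence
\begin{equation}
\label{eq:sigma}
    \Sigma(\rho) = \tfrac{1}{2} \Id - T = \tfrac{D-2}{4} \Deg^{-1} + K(\rho)
\end{equation}
is compact, positive, and injective, and its eigenvectors are complete in $\Harm$.
An eigenpair $(\sigma, F)$ gives a resonance $\beta = \frac{1}{2} - \sigma \in (0, \frac{1}{2})$ of the same multiplicity, with eigenfunction $E^* F$.

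The function $q_0 = u_0 + |x - c|^2/(2D)$ is harmonic in $\Omega$, and the field $x - c$ lies in $\nabla \Hilb^1_0(\Omega_1)$.
Therefore
\begin{equation}
\label{eq:excitation}
    \Dotp{u_0}{E^* F} = \Dotp{F_0}{F}, \qquad F_0 = \nabla q_0|_{\Omega_1} \in \Harm.
\end{equation}
If $F_0$ were zero, $q_0$ would be constant in $\Omega$, and $u_0$ could not vanish on the whole boundary of the cube.
So some resonance is excited.
A unit eigenfunction $v$ lies in the range of $E^*$ and is thus harmonic in $\Omega'$.
It satisfies $\int_{\Omega'} |\nabla v|^2 = 1 - \beta > 0$.
\end{proof}

\subsection{Reduced basis}
The same description gives the upper bound on the RB dimension, by a multipole expansion.

\begin{proposition}
\label{prop:rb}
Suppose that, for each $j$, the closed ball with center $c_j$ and radius $(1 + \tau)\rho_j$ lies in $\Omega$ and meets no other inclusion, where $\tau > 0$.
Then
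\[
    \nRB(\eps) \leq C d \, (L + \log d)^{D-1}, \qquad \eps \leq 1/2,
\]
where $C$ depends only on $\tau$ and $I$.
\end{proposition}
\begin{proof}
We use the objects of \Cref{subsec:spectrum} for each inclusion, with an index $j$.
In $\Omega_j$, the solution $u = u(y)$ has a constant Laplacian.
So $E_j u$ is the sum of some $F_j \in \Harm_j$ and a multiple of $x - c_j$.
Apply $E_j$ to $A(y) u = u_0$ and project onto $\Harm_j$ to obtain
\[
    (\Id + y_j T_0) F_j = \nabla w_j + y_j K_j F_j, \qquad w_j = u_0 + \frac{|x - c_j|^2}{2D} - \sum_{k \neq j} y_k B_k u.
\]
The function $w_j$ is harmonic in the enlarged ball, and $\|\nabla w_j\|_{L^2(\Omega)} + \|F_j\| \leq C$.
By the formula for the restriction operator and \cref{eq:scaling}, the components of degree above $n$ on the right-hand side have total norm at most $C(1 + \tau)^{-n}$.
The operator $\Id + y_j T_0 \succeq \frac{1}{2}\Id$ preserves the degree, so the same is true of $F_j$.

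Since $u = u_0 - \sum_j y_j E_j^* E_j u$, the solution lies within $Cd(1 + \tau)^{-n}$ of a subspace of dimension $O(d n^{D-1})$ that does not depend on $y$.
C\'ea's lemma completes the proof.
\end{proof}

\subsection{Simple resonances}
A ball in free space has only multiple resonances.
The boundary of $\Omega$ splits them.

\begin{proposition}
\label{prop:simple}
For almost every $c \in \Omega$, the operator $B_1$ has a simple excited resonance for all $\rho \in (0, \rho_{\max})$ outside a discrete set.
\end{proposition}
\begin{proof}
$\mathbf{1.}$ \emph{Choice of the center.}
We claim that $\Matrix{K}(c,c)$ has $D$ distinct eigenvalues and $\nabla u_0(c) \neq 0$ for almost every $c$.
Both conditions state that a real-analytic function of $c$ is nonzero, so each needs to be checked at one point only.
This is clear for the second.

For the first, let $\Matrix{R}_i$ be the reflection in the plane $x_i = 0$.
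Let $x_*$ be the origin if $D = 2$ and the point $(0, 0, \frac{1}{2})$ if $D = 3$.
The remainder $\tilde{G}$ in
\[
    G_0(x, x') = \Gamma(x - \Matrix{R}_1 x') + \Gamma(x - \Matrix{R}_2 x') - \Gamma(x - \Matrix{R}_1 \Matrix{R}_2 x') + \tilde{G}(x, x')
\]
is symmetric, harmonic in each variable, and zero on the faces $x_1 = 0$ and $x_2 = 0$.
By the maximum principle, it is bounded for $x'$ near $x_*$.
After odd reflection in both variables, interior estimates show that its mixed second derivatives are bounded near $(x_*, x_*)$.

Take $c = x_* + \frac{s}{2}(e_1 + e_2)$ and use $\nabla_x \nabla_{x'}^\trans \Gamma(x - \Matrix{R} x') = -\nabla^2 \Gamma(x - \Matrix{R} x') \, \Matrix{R}$.
By \cref{eq:hessian}, the matrix $|\mathbb{S}^{D-1}| \, s^D \, \Matrix{K}(c,c)$ has a limit as $s \to 0$.
In the basis $e_1 + e_2$, $e_1 - e_2$ (and $e_3$), the limit is
\[
    \mathrm{diag}(2, 2) - \tfrac{1}{2} \mathrm{diag}(1, -1)
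    \quad \text{or} \quad
    \mathrm{diag}(3, 3, 2) - 2^{-3/2} \mathrm{diag}(2, -1, 1)
\]
for $D = 2$ or $D = 3$, respectively.
Its eigenvalues are distinct, and the claim follows.

$\mathbf{2.}$ \emph{Small radii.}
Fix such a center, and let $\Pi$ be the orthogonal projector of $\Harm$ onto the constant fields.
By \cref{eq:scaling} and the mean-value property,
\[
    K(\rho) = |\Omega_1| \, \Matrix{K}(c,c) \, \Pi + O(\rho^{D+1}),
\]
and $\Matrix{K}(c,c)$ is positive definite by \Cref{lemma:spectrum}.
For $D = 2$, we have $\Sigma = K$.
For $D = 3$, the constant fields form the eigenspace of the largest eigenvalue of $\frac{1}{4}\Deg^{-1}$.
In both cases, first-order perturbation theory shows that the $D$ largest eigenvalues of $\Sigma(\rho)$ are simple for small $\rho$, with eigenvectors tending to those of $\Matrix{K}(c,c)$.
The direction of $F_0$ tends to the constant field $\nabla u_0(c)$.
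By \cref{eq:excitation}, one of these eigenvalues gives an excited resonance for all small $\rho$.

$\mathbf{3.}$ \emph{Continuation in the radius.}
By \cref{eq:scaling}, $\Sigma(\rho)$ is real analytic on $(0, \rho_{\max})$, with $\rho \Sigma' = \Deg K + K \Deg$.
The field $F_0(\rho) = (\rho/\rho')^{\Deg} F_0(\rho')$ is analytic too.
Let $(\sigma, F)$ be an analytic branch of eigenpairs with $\|F\| = 1$.
Both terms of \cref{eq:sigma} map into the domain of $\Deg$, so $F$ lies in this domain, and
\[
    \rho \sigma' = 2 \Dotp{KF}{\Deg F} = 2 \sigma \Dotp{\Deg F}{F} - \tfrac{D-2}{2}.
\]
On the other hand, by $K \succeq 0$ and the Cauchy--Schwarz inequality,
\[
    \sigma \geq \tfrac{D-2}{4} \Dotp{\Deg^{-1} F}{F} \geq \tfrac{D-2}{4} \Dotp{\Deg F}{F}^{-1}.
\]
Hence $\sigma' \geq 0$.

The branch from the second step therefore stays away from zero, the only point of the essential spectrum, as $\rho$ increases.
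At any $\rho^* < \rho_{\max}$ up to which it has been continued, it tends to an isolated eigenvalue of finite multiplicity.
By Rellich's theorem, the nearby eigenpairs form finitely many analytic branches on both sides of $\rho^*$, and ours is one of them.
It thus continues to all of $(0, \rho_{\max})$.
Two local eigenvalue branches either coincide identically or meet at isolated points.
As our branch is simple for small $\rho$, it remains simple outside a discrete set.
The analytic function $\Dotp{F_0}{F}^2$ is not identically zero, so its zeros are discrete as well.
\end{proof}

\subsection{Interaction of the other inclusions}
Let $\beta < 1/2$ be a simple resonance with unit eigenfunction $v$.

\begin{lemma}
\label{lemma:kernel}
There is a real-analytic matrix function $\Matrix{S}$ on $\Omega' \times \Omega'$, depending only on $\Omega_1$ and $\beta$, such that the quantities \cref{eq:bh} with $j \neq k$ are
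\[
    b_k = \int_{\Omega_k} |\nabla v|^2, \qquad h_{jk} = \int_{\Omega_j} \int_{\Omega_k} \Phi(x, x') \, dx' dx,
\]
where
\[
    \Phi(x, x') = \nabla v(x)^\trans \big( -\nabla^2 \Gamma(x - x') + \Matrix{S}(x, x') \big) \nabla v(x').
\]
They depend continuously on the configuration, including $\Omega_1$.
\end{lemma}
\begin{proof}
On the spectrum of $B_1$, define $f(\lambda) = 1/(\beta - \lambda)$ for $\lambda \neq \beta$ and $f(\beta) = -1/\beta$.
Then $R = \Id + B_1 f(B_1) = \Id + E^* f(EE^*) E$.
The functions
\[
    B_j v = \int_{\Omega_j} \nabla_x G(\cdot, x) \cdot \nabla v(x) \, dx
\]
are harmonic in $\Omega_1$, so
\[
    h_{jk} = \int_{\Omega_k} \nabla (B_j v) \cdot \nabla v + \Dotp{f(T) E B_j v}{E B_k v}.
\]
This is the stated formula with
\[
    \Matrix{S}_{ab}(x, x') = -\Matrix{K}_{ab}(x, x') + \Dotp{f(T) \Psi_a(x)}{\Psi_b(x')}, \qquad \Psi_a(x) = \partial_{x_a} \nabla G(\cdot, x)|_{\Omega_1}.
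\]
The maps $\Psi_a : \Omega' \to \Harm$ are real analytic.
After translation and dilation to the unit ball, $T$ and $\Psi_a$ are norm-continuous in $(c_1, \rho_1)$.
Hence so are the simple eigenpair and $f(T)$, and \cref{eq:adjoint} gives the continuity of $\nabla v$ on compact subsets of $\Omega'$.
\end{proof}

\section{Reduced-order modeling: Proofs of the main results}
\label{sec:proofs}
By the Lax--Milgram lemma, $u$ is holomorphic where $\mathrm{Re}\, y_j > -1$ for all $j$.
Chebyshev interpolation of degree $O(L)$ in each variable $y_j$, $j \in S$, therefore gives
\begin{equation}
\label{eq:upper}
    r_S(u, \eps) \leq C L^{|S|}
\end{equation}
for every configuration.

Pairing a network for $u$ with $u_0$ gives a network for $\eta$ with the same $r_e$ and no larger error.
Consider an interior vertex, and let $S_1, \ldots, S_q$ be the sets of leaves in the branches at this vertex.
If the error is at most $\eps$, cutting the incident edges shows that
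\begin{equation}
\label{eq:core}
    \text{size of the core} \; \geq \; \prod_{i=1}^q r_{S_i}(\eta, \eps),
\end{equation}
and also that the size is at least $r_S(\eta, \eps)$ for every proper union $S$ of the $S_i$.
Every tree has a \emph{central} interior vertex, at which $|S_i| \leq d/2$ for all $i$.
To find it, start at any interior vertex and keep moving into a branch with more than $d/2$ leaves as long as there is one.

\subsection{Arbitrary and generic configurations}
\begin{proof}[Proof of \Cref{thm:tucker}]
The RB bound is \Cref{prop:rb}.
By \Cref{lemma:spectrum}, there is an excited resonance whose eigenfunctions are analytic and nonconstant in $\Omega'$.
So $\Dotp{B_k v}{v} > 0$ for every eigenfunction $v$ and every $k \geq 2$.
\Cref{prop:multiple} and \cref{eq:eta_vs_u} give $r_S(\eta, \eps) \geq cL$ for every nonempty proper $S$.
The remaining statements follow from \cref{eq:upper,eq:core}.
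\end{proof}

\begin{proof}[Proof of \Cref{thm:generic}]
Call a configuration \emph{nondegenerate} if $B_1$ has a simple excited resonance $\beta < 1/2$ for which all interaction matrices $\Matrix{M}(J, J')$ are invertible.
By \Cref{lemma:kernel} and \cref{eq:excitation}, this is an open condition.
We show that it holds almost everywhere.

By \Cref{prop:simple} and Fubini's theorem, we may fix $\Omega_1$ with a simple excited resonance and vary the other balls.
Their admissible centers and radii form a connected open set: the balls can be shrunk, and tuples of distinct points of the domain $\Omega'$ form a connected set because $D \geq 2$.
By \Cref{lemma:kernel}, after each integral is transformed to the unit ball, $\det \Matrix{M}(J, J')$ is real analytic on this set.
It is enough to show that it is not identically zero.

Divide column $k$ by $|\Omega_k|$ and row $j \in J$ by $|\Omega_j|$, and let the radii tend to zero.
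The matrix tends to
\begin{equation}
\label{eq:limit}
    \begin{bmatrix} (|\nabla v(c_k)|^2)_{k \in J'} \\ (\Phi(c_j, c_k))_{j \in J, \, k \in J'} \end{bmatrix}.
\end{equation}
Choose distinct points $c_k \in \Omega'$, $k \in J'$, with $\nabla v(c_k) \neq 0$.
Choose $k_0 \in J'$ and a bijection $\pi : J \to J' \setminus \{k_0\}$.
For $j \in J$, place $c_j$ at a small distance $s$ from $c_{\pi(j)}$ in the direction of $\nabla v(c_{\pi(j)})$.
By \cref{eq:hessian},
\[
    s^D \, \Phi(c_j, c_{\pi(j)}) \to -\frac{D-1}{|\mathbb{S}^{D-1}|} \, |\nabla v(c_{\pi(j)})|^2 \neq 0 \qquad (s \to 0),
\]
while all other entries of \cref{eq:limit} stay bounded.
So $s^{D(p-1)}$ times the determinant tends, up to sign, to the product of these limits and $|\nabla v(c_{k_0})|^2$.
This is nonzero.
There are finitely many pairs $(J, J')$, so almost every configuration is nondegenerate.

Now take a nondegenerate configuration and a set $S$ with $|S| = p \leq d/2$.
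Let $\tilde{S}$ be the one of $S$ and $S^c$ that contains $1$.
Both sets have at least $p$ elements, so we can choose $J \subset \tilde{S} \setminus \{1\}$ and $J' \subset \tilde{S}^c$ with $|J| = p - 1$ and $|J'| = p$.
\Cref{thm:abstract} applies with $\ell = \lfloor c' L \rfloor$ for some $c' > 0$ and all small $\eps$.
It gives $r_S(\eta, \eps) = r_{\tilde{S}}(\eta, \eps) \geq c L^p$.
Together with \cref{eq:eta_vs_u,eq:upper}, this proves the first statement.

At a central vertex, \cref{eq:core} bounds the size of the core from below by a constant times $L^{|S_1| + \cdots + |S_q|} = L^d$.
This proves the second statement.
\end{proof}

\subsection{Periodic configurations}
Here we need an interaction matrix whose inverse is bounded by a polynomial in $d$.
We build it from neighboring inclusions on opposite sides of the partition.

\begin{proof}[Proof of \Cref{thm:periodic}]
Fix $\Omega_1$ with a simple excited resonance, as in \Cref{prop:simple}.
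All constants below are independent of $m$, $S$, and $\eps$.

$\mathbf{1.}$ \emph{Choice of the cube.}
The eigenfunction $v$ extends harmonically across each open face of $\Omega$ by odd reflection.
Its normal derivative cannot vanish on a whole face, since $v$ would then vanish in $\Omega'$.
So at some point of a face, $\nabla v$ equals a nonzero multiple $e$ of a coordinate vector.
Near this point, choose a closed cube $Q \subset \Omega'$ on which $|\nabla v - e| \leq \tau_0 |e|$, where $\tau_0 < 1$ is a small absolute constant.

\Cref{prop:rb} applies to the periodic configuration with some $\tau > 0$ independent of $m$.
For $L \geq d$, it gives the bound on $\nRB$.

$\mathbf{2.}$ \emph{Size of the interactions.}
Let $V$ be the volume of one ball in $Q$, so that $V \asymp s^D \asymp 1/d$.
Split $h_{jk} = h_{jk}^\Gamma + h_{jk}^{\Matrix{S}}$ according to the two terms in \Cref{lemma:kernel}.
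Points of two different balls in $Q$ are at least $|c_j - c_k|/2$ apart.
Hence
\begin{equation}
\label{eq:offdiag}
    |h_{jk}^\Gamma| \leq C_3 |e|^2 V^2 |c_j - c_k|^{-D}, \qquad |h_{jk}^{\Matrix{S}}| \leq C V^2,
\end{equation}
with an absolute constant $C_3$.

Suppose that the cells $j$ and $k$ share a face.
Replacing $\nabla v$ with $e$ changes $h_{jk}^\Gamma$ by at most an absolute constant times $\tau_0 |e|^2 V^2 s^{-D}$.
By the mean-value property, the resulting integral is $-V^2 \, e^\trans \nabla^2 \Gamma(c_j - c_k) \, e$.
The vector $c_j - c_k$ is parallel or orthogonal to $e$.
So \cref{eq:hessian} gives, for $\tau_0$ small enough,
\begin{equation}
\label{eq:diag}
    |h_{jk}^\Gamma| \geq \frac{|e|^2 V^2}{2 \, |\mathbb{S}^{D-1}| \, s^D}.
\end{equation}

$\mathbf{3.}$ \emph{Separated pairs across the partition.}
Let $d/3 \leq |S| \leq 2d/3$.
By \cref{eq:eta_vs_u}, we may assume that $1 \in S$.
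For large $m$, each of $S$ and $S^c$ contains at least a quarter of the cells.
The indicator of $S$ on the lattice $[m]^D$ then has variance at least $3/16$.

Call an axis-parallel lattice line \emph{mixed} if it meets both $S$ and $S^c$.
The variance of the indicator along a line is at most $1/4$ if the line is mixed, and zero otherwise.
By the Efron--Stein inequality \cite{efronstein}, the total variance is at most the sum, over the $D$ directions, of the average variance along lines.
So in some direction at least $m^{D-1}/4$ lines are mixed.

Fix an integer $q$, to be chosen below.
Among these lines, there are
\[
    p \geq \frac{m^{D-1}}{4 q^{D-1}}
\]
whose transversal coordinates agree modulo $q$.
On the $a$th of them, choose adjacent cells $j_a \in S$ and $k_a \notin S$.
Let $\Matrix{H} = [h_{j_a k_b}]_{a,b=1}^p$.

$\mathbf{4.}$ \emph{Conditioning.}
By \cref{eq:offdiag}, for each $a$,
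\[
    \sum_{b \neq a} |h_{j_a k_b}^\Gamma| + \sum_b |h_{j_a k_b}^{\Matrix{S}}| \leq \frac{C_3 |e|^2 V^2}{(qs)^D} \sum_{n \in \mathbb{Z}^{D-1} \setminus \{0\}} |n|^{-D} + C V^2 m^{D-1}.
\]
The series converges, and $s^{-D} \geq m^D$.
Choose $q$ and then $m_0$ so large that the right-hand side is at most half of the bound in \cref{eq:diag}.
Then $\Matrix{H}$ is diagonally dominant by rows with a margin of at least $c V^2 s^{-D} \geq c/d$.
Hence $\|\Matrix{H}^{-1}\|_\infty \leq Cd$.

Write the row $(b_{k_1}, \ldots, b_{k_p})$ as $\Matrix{x}^\trans \Matrix{H}$, and let $\Matrix{x}_a$ be an entry of $\Matrix{x}$ of largest modulus.
Since $b_k \geq c/d$ and $|h_{jk}| \leq \|R\|$, we have $|\Matrix{x}_a| \geq c/d^2$.
Put $J = \{j_b : b \neq a\}$ and $J' = \{k_1, \ldots, k_p\}$.
Up to the order of rows and columns, $\Matrix{M}(J, J') = \Matrix{X} \Matrix{H}$, where $\Matrix{X}$ is the identity matrix with its $a$th row replaced by $\Matrix{x}^\trans$.
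We have $\|\Matrix{X}^{-1}\|_\infty \leq p + 1/|\Matrix{x}_a|$, and so
\[
    \|\Matrix{M}(J, J')^{-1}\|_\infty \leq C d^3.
\]

$\mathbf{5.}$ \emph{Conclusion.}
By \Cref{thm:abstract}, there is $C_4 \geq 1$ such that $r_S(\eta, \eps) > \frac{1}{2}\binom{\ell + p}{p}$ whenever $L \geq C_4 (d + \ell \log d)$.
Put $C_0 = 2C_4$.
For $L \geq C_0 d$, we may take $\ell = \lfloor L/(C_0 \log d) \rfloor$.
Since $p \leq m^{D-1} \leq d^{2/3}$ and $L \geq d$,
\[
    \binom{\ell + p}{p} \geq \Big( \frac{\ell + 1}{p} \Big)^p \geq \Big( \frac{L}{C_0 \, d^{2/3} \log d} \Big)^p \geq L^{p/4}
\]
for $m \geq m_0$, after increasing $m_0$.
This proves the bound on $r_S(\eta, \eps)$.

At a central vertex of any tree, some union of branches has between $d/3$ and $2d/3$ leaves.
Indeed, take a single branch with at least $d/3$ leaves if there is one, and otherwise add branches until $d/3$ is reached.
The core at this vertex has size at least $r_S(\eta, \eps)$ for that union $S$.
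\end{proof}

\begin{thebibliography}{99}

\bibitem{bachmayrcohen}
{\sc M.~Bachmayr and A.~Cohen}, {\em Kolmogorov widths and low-rank approximations of parametric elliptic PDEs}, Math. Comp., 86 (2017), pp.~701--724.

\bibitem{bcd}
{\sc M.~Bachmayr, A.~Cohen, and W.~Dahmen}, {\em Parametric PDEs: sparse or low-rank approximations?}, IMA J. Numer. Anal., 38 (2018), pp.~1661--1708.

\bibitem{ballani}
{\sc J.~Ballani and L.~Grasedyck}, {\em Hierarchical tensor approximation of output quantities of parameter-dependent PDEs}, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp.~852--872.

\bibitem{bayart}
{\sc F.~Bayart, D.~Li, H.~Queff\'elec, and L.~Rodr\'iguez-Piazza}, {\em Approximation numbers of composition operators on the Hardy and Bergman spaces of the ball and of the polydisk}, Math. Proc. Cambridge Philos. Soc., 165 (2018), pp.~69--91.

\bibitem{bergman}
{\sc D.~J. Bergman}, {\em The dielectric constant of a composite material---a problem in classical physics}, Phys. Rep., 43 (1978), pp.~377--407.

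\bibitem{bko}
{\sc S.~Budzinskiy, V.~Kazeev, and M.~Olshanskii}, {\em Low-rank cross approximation of function-valued tensors for reduced-order modeling of parametric PDEs}, arXiv:2511.22650, 2025.

\bibitem{cohendevore}
{\sc A.~Cohen and R.~DeVore}, {\em Approximation of high-dimensional parametric PDEs}, Acta Numer., 24 (2015), pp.~1--159.

\bibitem{ddgs}
{\sc W.~Dahmen, R.~DeVore, L.~Grasedyck, and E.~S\"uli}, {\em Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations}, Found. Comput. Math., 16 (2016), pp.~813--874.

\bibitem{dpw}
{\sc R.~DeVore, G.~Petrova, and P.~Wojtaszczyk}, {\em Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013), pp.~455--466.

\bibitem{divan}
{\sc R.~Divan and M.~A. Gilles}, {\em Convergence rates of randomly pivoted methods for low-rank approximation}, arXiv:2609.06287, 2026.

\bibitem{efronstein}
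{\sc B.~Efron and C.~Stein}, {\em The jackknife estimate of variance}, Ann. Statist., 9 (1981), pp.~586--596.

\bibitem{gelss}
{\sc P.~Gel{\ss}, S.~Matera, R.~Schneider, and A.~Uschmajew}, {\em On low-rank tensor train approximability for linear nearest neighbor systems}, arXiv:2607.06453, 2026.

\bibitem{gilles}
{\sc M.~A. Gilles}, {\em Convergence rates for pivoted QR and LU}, arXiv:2607.26863, 2026.

\bibitem{kato}
{\sc T.~Kato}, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{kps}
{\sc D.~Khavinson, M.~Putinar, and H.~S. Shapiro}, {\em Poincar\'e's variational problem in potential theory}, Arch. Ration. Mech. Anal., 185 (2007), pp.~143--184.

\bibitem{khoromskijschwab}
{\sc B.~N. Khoromskij and C.~Schwab}, {\em Tensor-structured Galerkin approximation of parametric and stochastic elliptic PDEs}, SIAM J. Sci. Comput., 33 (2011), pp.~364--385.

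\bibitem{kressnertobler}
{\sc D.~Kressner and C.~Tobler}, {\em Low-rank tensor Krylov subspace methods for parametrized linear systems}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1288--1316.

\bibitem{nisanwigderson}
{\sc N.~Nisan and A.~Wigderson}, {\em Lower bounds on arithmetic circuits via partial derivatives}, Comput. Complexity, 6 (1996/97), pp.~217--234.

\bibitem{phongstein}
{\sc D.~H. Phong and E.~M. Stein}, {\em Hilbert integrals, singular integrals, and Radon transforms I}, Acta Math., 157 (1986), pp.~99--157.

\bibitem{ransford}
{\sc T.~Ransford}, {\em Potential Theory in the Complex Plane}, Cambridge University Press, Cambridge, 1995.

\bibitem{schneideruschmajew}
{\sc R.~Schneider and A.~Uschmajew}, {\em Approximation rates for the hierarchical tensor format in periodic Sobolev spaces}, J. Complexity, 30 (2014), pp.~56--71.

\end{thebibliography}

\end{document}
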